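# A Sharp Ostrowski–Reich Type Theorem for the Two-Step Modulus-Based Matrix Splitting Method for Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a convergence criterion for the two-step modulus-based matrix splitting method that contains the theorems of Jia, Wang and Wang for positive definite matrices (in the spectral norm) and for $H_+$-matrices. It yields an explicit condition in which the skew-symmetric part of the difference of the two splitting matrices is unrestricted. In particular, suppose that $S=A+B\Omega$ is symmetric and is split with $M$ and $M^T$, and that $S$ and $M+M^T-S$ have smallest eigenvalues $\sigma,\tau>0$. Then the method converges globally and linearly if $\|B\Omega-A\|^2(\sigma^{-2}+\tau^{-2})\le1$. For SOR splittings this inequality is necessary and sufficient in the worst case over symmetric pairs of all orders. It covers problems on which both underlying one-step methods fail.

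*2020 Mathematics Subject Classification.* 65F10, 90C33.

*Keywords.* Horizontal linear complementarity problem; two-step modulus-based method; positive definite matrix; convergence.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with
$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0 .$$
For $B=I$ it is a linear complementarity problem.

Modulus-based matrix splitting methods were introduced for the latter problem by Bai [1], and their two-step form by Zhang [2]; see [3] for later convergence results and [4] for a recent survey. Mezzadri and Galligani [5] extended the one-step method to the HLCP. Zheng and Vong [6] enlarged its convergence domain for $H_+$-matrices, and variants for positive definite matrices appear in [7]. The two-step method for the HLCP is due to Jia, Wang and Wang [8] and to Zheng and Vong [9].

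The convergence proofs that we know for this method estimate each half-step separately, either in norm or entry by entry. For positive definite matrices, [8, Theorem 4.1] requires the product of two norm bounds to be less than one, so at least one half-step must be a contraction. The entrywise estimates are designed for $H_+$-matrices. Neither approach gives a counterpart of the Ostrowski–Reich theorem [10], by which SOR and its symmetric form converge on every symmetric positive definite linear system for all relaxation parameters in $(0,2)$.

In this paper we estimate the whole error sequence at once, with the following results.

1. Theorem 4.1 is a criterion for arbitrary matrices and splittings. It contains the norm condition and the entrywise condition, and hence Theorems 4.1 and 4.3 of [8].
2. Theorem 4.3 derives from it an explicit eigenvalue condition for positive definite, possibly nonsymmetric, matrices. Its symmetric case is the inequality in the abstract.
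3. Let $A,B$ be symmetric with proportional positive diagonals $D_A,D_B$, let $\Omega=D_AD_B^{-1}$, and let $\rho_A,\rho_B$ be the spectral radii of their Jacobi matrices. The two-step Gauss–Seidel method converges if $\rho_A^2+\rho_B^2\le3/4$. With an explicit relaxation parameter, the two-step SOR method converges whenever $\rho_A^2+\rho_B^2<1$ (Corollary 4.5). At $\rho_A^2+\rho_B^2=1$ the solution need not be unique.
4. The inequality in the abstract is sharp for SOR splittings. The one-step SOR methods admit no dimension-free condition of this kind (Theorem 4.6).

The criterion uses the multiplier method of control theory [11, 12], in the exponentially weighted form developed in [13, 14]; we prove what we need directly. The main new step is the choice of a multiplier for which the skew-symmetric parts of the two sweeps cancel. It measures half a derivative in the iteration index, in analogy with Kaplan's treatment of parabolic equations [15]. The counterexamples use the unboundedness of triangular truncation, which Oswald [16] exploited for linear SOR.

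Section 2 collects lemmas, and Section 3 recalls the method. Section 4 contains the convergence theorems and the proof of sharpness. Section 5 gives two examples.

## 2. Preliminary results

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\rho(\cdot)$ the spectral radius, and $\mathbf 1$ the vector of ones. Absolute values and the relations $\le,<$ are entrywise, while $\succeq,\succ$ refer to the order of Hermitian matrices. We write $\operatorname{He}X=(X+X^*)/2$, and $D_X$ for the diagonal part of $X$. For a nonnegative diagonal matrix $\Delta$, put $\|y\|_\Delta^2=y^*\Delta y$.

Throughout, $\gamma>0$, $\Omega$ is a positive diagonal matrix, and
$$S=A+B\Omega,\qquad R=B\Omega-A .$$

**Lemma 2.1** ([5]). *The formulas $z=(|x|+x)/\gamma$, $w=\Omega(|x|-x)/\gamma$ give a bijection from the solutions of*
$$Sx=R|x|+\gamma q \tag{1}$$
*onto the solutions of* HLCP$(A,B,q)$, *with inverse $x=\gamma(z-\Omega^{-1}w)/2$.*

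**Lemma 2.2.** *For $0<r<1$ there is a summable sequence $c_l\ge0$ such that*
$$|1-\mu|=\sum_{l\ge1}c_l\,|1-\mu^l|^2\qquad(\mu\in\mathbb C,\ |\mu|=r).$$

*Proof.* The binomial series of $(1-\mu)^{1/2}$ converges absolutely on the closed unit disc. Hence $f(\mu)=(1-\mu)^{1/2}(1-r^2/\mu)^{1/2}$ has a Laurent series $\sum f_l\mu^l$ that converges absolutely for $r^2\le|\mu|\le1$. Since $f(r^2/\mu)=f(\mu)$, we have $f_{-l}=r^{2l}f_l$. For $\mu=re^{i\theta}$,
$$f(\mu)=|1-\mu|=(1+r^2)^{1/2}\Big(1-\frac{2r}{1+r^2}\cos\theta\Big)^{1/2}.$$
In the expansion in powers of $\cos\theta$, all nonconstant terms have negative coefficients. Powers of $\cos\theta$ have nonnegative Fourier coefficients, so $c_l:=-f_l\ge0$ for $l\ge1$. Finally, $f(1)=0$ gives $f_0=\sum c_l(1+r^{2l})$. Thus $f(\mu)=\sum c_l(1+r^{2l}-\mu^l-\bar\mu^l)$ for $|\mu|=r$. □

The next fact is standard.

**Lemma 2.3.** *If $Z\ge0$ and $\rho(Z)<1$, there is a positive diagonal $\Lambda$ with $\|Zy\|_\Lambda<\|y\|_\Lambda$ for all $y\ne0$.*

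*Proof.* The positive vectors $a=(I-Z)^{-1}\mathbf 1$ and $b=(I-Z^T)^{-1}\mathbf 1$ satisfy $Za<a$ and $Z^Tb<b$. By the Cauchy–Schwarz inequality, $|(Zy)_i|^2\le a_i\sum_jZ_{ij}|y_j|^2/a_j$. Multiply by $b_i/a_i$, sum over $i$, and take $\Lambda=\operatorname{diag}(b_i/a_i)$. □

**Lemma 2.4** ([16]; see also [17, (3)]). *The strictly lower triangular part of a symmetric positive definite matrix $X$ of order $n$ has norm at most $\frac12\log_2(2n)\,\|X\|$.*

**Lemma 2.5.** *Let $0<\sigma<\sigma_1<1$, and let $K_0\in\mathbb R^{4\times4}$ be skew-symmetric. There are strictly lower triangular matrices $L_\nu\in\mathbb R^{4\nu\times4\nu}$ and matrices $V_\nu\in\mathbb R^{4\nu\times4}$ with orthonormal columns such that $S_\nu=I-L_\nu-L_\nu^T\succeq\sigma I$ and, as $\nu\to\infty$,*
$$\|S_\nu V_\nu-\sigma_1V_\nu\|\to0,\qquad \|(L_\nu^T-L_\nu)V_\nu-V_\nu K_0\|\to0 .$$

*Proof.* Let $E$ be the lower shift matrix of order $\nu$. Put $F=\sum_{l=1}^NE^l/l$, $h_N=\sum_{l=1}^N1/l$, and
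$$L_\nu=\frac{1-\sigma_1}{2}\,E\otimes I_4-\frac1{2h_N}\,F\otimes K_0,\qquad V_\nu=\nu^{-1/2}\,\mathbf 1\otimes I_4 .$$
The Toeplitz matrix $F-F^T$ has symbol $2i\sum_{l\le N}\sin(lt)/l$, which is bounded by an absolute constant $C$. Hence
$$\|L_\nu+L_\nu^T\|\le1-\sigma_1+C\|K_0\|/(2h_N).$$
Fix $N$ so that the right side is at most $1-\sigma$. For fixed $l$, both $\nu^{-1/2}\|E^l\mathbf 1-\mathbf 1\|$ and $\nu^{-1/2}\|(E^T)^l\mathbf 1-\mathbf 1\|$ tend to zero. Therefore
$$L_\nu V_\nu=\tfrac12V_\nu\big((1-\sigma_1)I-K_0\big)+o(1),\qquad L_\nu^TV_\nu=\tfrac12V_\nu\big((1-\sigma_1)I+K_0\big)+o(1).$$
Adding and subtracting gives the two limits. □

## 3. The two-step modulus-based matrix splitting

Take splittings $A=M_A'-N_A'=M_A''-N_A''$ and $B=M_B'-N_B'=M_B''-N_B''$. Put $M'=M_A'+M_B'\Omega$ and $N'=N_A'+N_B'\Omega$, and define $M'',N''$ likewise. Then $S=M'-N'=M''-N''$.

**Method 3.1** ([8, 9]). Choose $x^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$, solve
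$$\begin{cases}M'x^{(k+\frac12)}=N'x^{(k)}+R|x^{(k)}|+\gamma q,\\[2pt] M''x^{(k+1)}=N''x^{(k+\frac12)}+R|x^{(k+\frac12)}|+\gamma q,\end{cases}$$
and obtain $(z^{(k+1)},w^{(k+1)})$ from $x^{(k+1)}$ by the formulas of Lemma 2.1.

We say that the method *converges* if, for every $q$, equation (1) has a unique solution $x^*$ and $x^{(k)}\to x^*$ R-linearly for every $x^{(0)}$. In that case $(z^{(k)},w^{(k)})$ tends R-linearly to the unique solution of the HLCP. We shall use the matrices
$$Q=M'+M''-S,\qquad K=M'-M'',\qquad T=M''^{-1}N''M'^{-1}N' .$$

**Remark 3.2.** Write $S=D-L-U$, with $D$ diagonal and $L,U$ strictly lower and upper triangular, and assume that $D$ has positive diagonal entries. The two-step modulus-based SOR method (TMSOR) uses $M'=D/\alpha-L$ and $M''=D/\alpha-U$ with $0<\alpha<2$. Thus
$$Q=(2/\alpha-1)D,\qquad K=U-L .$$
The case $\alpha=1$ is the two-step Gauss–Seidel method (TMGS). Using $M'$ in every step, or $M''$ in every step, gives the forward or backward one-step method (MSOR) of the type studied in [5].

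Replacing $A,B,q,x$ by $D^{-1/2}AD^{-1/2}$, $D^{-1/2}BD^{-1/2}$, $D^{-1/2}q$, $D^{1/2}x$ preserves these iterations. We may therefore normalize $D=I$.

## 4. Convergence theorems

### 4.1. A and B are general matrices

For $\mu\in\mathbb C$ we always write
$$p=\frac{1+\mu}2,\qquad m=\frac{1-\mu}2 .$$
Given positive diagonal matrices $\Delta',\Delta''$ and a nonnegative diagonal matrix $\Delta$, define on $\mathbb C^n\times\mathbb C^n$
$$\Phi_\mu(\xi,\eta)=\|\xi\|_{\Delta'}^2+\|\eta\|_{\Delta''}^2+|m|\,\|\xi+\eta\|_\Delta^2+|p|\,\|\xi-\eta\|_\Delta^2 .$$
For $0<r\le1$, consider the following condition.

**(C$_r$)** The matrices $M',M''$ are nonsingular and $\rho(T)<r^2$. Moreover, there are $\Delta',\Delta'',\Delta$, independent of $\mu$, such that $\Phi_\mu(\xi,\eta)<\Phi_\mu(u,v)$ whenever $|\mu|=r$, $(u,v)\ne0$ and
$$\mu M'\eta=N'\xi+Ru,\qquad \mu M''\xi=N''\eta+Rv. \tag{2}$$

For nonsingular $M',M''$, the determinant of the system (2) in the unknowns $(\xi,\eta)$ is
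$$\det\begin{pmatrix}-N'&\mu M'\\ \mu M''&-N''\end{pmatrix}=\pm\det M'\det M''\det(\mu^2I-T). \tag{3}$$

**Theorem 4.1.** *If* (C$_1$) *holds, then Method 3.1 converges. If in addition* (C$_r$) *holds for a given $r<1$, then $\|x^{(k)}-x^*\|=O(r^{2k})$.*

*Proof.* We first solve (1). If $S\xi=0$, then $T\xi=\xi$, so $S$ is nonsingular. For $u\ne0$, system (2) holds with $\mu=1$, $v=u$ and $\xi=\eta=S^{-1}Ru$. Hence
$$\|S^{-1}Ru\|_{\Delta'+\Delta''}<\|u\|_{\Delta'+\Delta''}.$$
The map $x\mapsto|x|$ is nonexpansive in this norm. By Banach's fixed point theorem, (1) has a unique solution $x^*$.

By (3), continuity and compactness, (C$_1$) implies (C$_r$) for all $r<1$ close to $1$. It remains to prove the error bound when (C$_r$) holds with $r<1$. By compactness there is $\vartheta<1$ such that the solutions of (2) satisfy
$$\Phi_\mu(\xi,\eta)\le\vartheta^2\,\Phi_\mu(u,v)\qquad(|\mu|=r). \tag{4}$$

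*The error equation.* Put $e_j=x^{(j/2)}-x^*$ and $\mathcal N(y)=|x^*+y|-|x^*|$. Let $(M_j,N_j)$ be $(M',N')$ for even $j$ and $(M'',N'')$ for odd $j$. For a sequence $f=(f_j)_{j\ge0}$, define $y=\mathcal Gf$ by
$$y_0=0,\qquad M_jy_{j+1}=N_jy_j+Rf_j. \tag{5}$$
With $\mathcal N$ applied termwise,
$$e=e^0+\mathcal G\,\mathcal N(e), \tag{6}$$
where $e^0_0=e_0$ and $M_je^0_{j+1}=N_je^0_j$.

Let $\ell_r$ be the space of sequences in $\mathbb R^n$ with $\sum_{j\ge0}r^{-2j}\|y_j\|^2<\infty$, extended by zero for $j<0$. Since $\rho(T)<r^2$, products of $l$ consecutive matrices $M_j^{-1}N_j$ are $O(r_0^l)$ for some $r_0<r$. Hence $e^0\in\ell_r$ and $\mathcal G\ell_r\subset\ell_r$.

*A norm on sequences.* For $y\in\ell_r$, the function $\hat y(\mu)=\sum y_j\mu^{-j}$ is square integrable on $|\mu|=r$. Let $\hat y_{\rm ev}$ and $\hat y_{\rm od}$ be the sums over even and odd $j$, and let $[y]^2$ be the mean of $\Phi_\mu(\hat y_{\rm ev},\hat y_{\rm od})$ over this circle. Then $[\,\cdot\,]$ is a norm on $\ell_r$.

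Multiply (5) by $\mu^{-j}$ and sum over even and odd $j$ separately. This gives (2) with $(\xi,\eta)=(\hat y_{\rm ev},\hat y_{\rm od})$ and $(u,v)=(\hat f_{\rm ev},\hat f_{\rm od})$. By (4),
$$[\mathcal Gf]\le\vartheta[f]\qquad(f\in\ell_r). \tag{7}$$

Since $\hat y_{\rm ev}\pm\hat y_{\rm od}=\hat y(\pm\mu)$, the last two terms of $\Phi_\mu$ together contribute the mean of $|1-\mu|\,\|\hat y(\mu)\|_\Delta^2$. Lemma 2.2 and Parseval's identity therefore give
$$[y]^2=\sum_{j\ \rm even}r^{-2j}\|y_j\|_{\Delta'}^2+\sum_{j\ \rm odd}r^{-2j}\|y_j\|_{\Delta''}^2+\sum_{l\ge1}c_l\sum_{j\in\mathbb Z}r^{-2j}\|y_{j+l}-y_j\|_\Delta^2. \tag{8}$$
We have $\mathcal N(0)=0$ and $|\mathcal N(y)-\mathcal N(y')|\le|y-y'|$, so applying $\mathcal N$ increases no term of (8). Thus
$$[\mathcal N(y)]\le[y]\qquad(y\in\ell_r). \tag{9}$$

*Truncation.* We do not yet know that $e\in\ell_r$. For an arbitrary sequence $y$, put
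$$[y]_J=\inf\{[y']:\ y'\in\ell_r,\ y'_j=y_j\text{ for }j\le J\}.$$
This is a finite seminorm. The terms of $\mathcal Gy$ and $\mathcal N(y)$ with index at most $J$ depend only on $y_0,\dots,y_J$. Hence (7) and (9) hold for $[\,\cdot\,]_J$ and all sequences. From (6) we get $[e]_J\le[e^0]+\vartheta[e]_J$, that is,
$$[e]_J\le\frac{[e^0]}{1-\vartheta}\qquad\text{for all }J.$$
By (8), $[e]_{2k}\ge r^{-2k}\|e_{2k}\|_{\Delta'}$, which proves the bound. □

The earlier conditions correspond to the special case $\Delta=0$.

**Corollary 4.2.** *Let $M',M''$ be nonsingular. Each of the following conditions implies* (C$_1$) *with $\Delta=0$:*

(a) $\big(\|M'^{-1}N'\|+\|M'^{-1}R\|\big)\big(\|M''^{-1}N''\|+\|M''^{-1}R\|\big)<1$;

(b) $\rho(P''P')<1$, *where* $P'=|M'^{-1}N'|+|M'^{-1}R|$ *and* $P''=|M''^{-1}N''|+|M''^{-1}R|$.

*Proof.* In both cases $\rho(T)<1$. Let (2) hold with $|\mu|=1$ and $(u,v)\neq0$.

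(a) Put $a'=\|M'^{-1}N'\|$ and $a''=\|M''^{-1}N''\|$. Choose $b'>\|M'^{-1}R\|$ and $b''>\|M''^{-1}R\|$ with $(a'+b')(a''+b'')=1$. By (2) and the Cauchy–Schwarz inequality,
$$(a''+b'')\|\eta\|^2\le a'\|\xi\|^2+b'\|u\|^2,\qquad (a'+b')\|\xi\|^2\le a''\|\eta\|^2+b''\|v\|^2,$$
and at least one inequality is strict. Add them, and take $\Delta'=b'I$, $\Delta''=b''I$.

(b) Put
$$E=\begin{pmatrix}0&|M''^{-1}N''|\\ |M'^{-1}N'|&0\end{pmatrix},\qquad F=\begin{pmatrix}0&|M''^{-1}R|\\ |M'^{-1}R|&0\end{pmatrix}.$$
Then $\rho(E+F)^2=\rho(P''P')<1$. By the regular splitting theorem [10], $Z=(I-E)^{-1}F\ge0$ has $\rho(Z)<1$. System (2) gives $|(\xi,\eta)|\le Z\,|(u,v)|$. Take $\operatorname{diag}(\Delta',\Delta'')=\Lambda$ from Lemma 2.3. □

The hypothesis of [8, Theorem 4.1] is (a) with the first factor replaced by its upper bound
$$2\|M'^{-1}N_A'\|+2\|M'^{-1}N_B'\Omega\|+\|M'^{-1}(M_B'\Omega-M_A')\|,$$
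and similarly for the second factor. It therefore implies (a). If it is read in the $1$-norm or the $\infty$-norm, it implies (b). The proof of [8, Theorem 4.3] shows that an entrywise upper bound of $P''P'$ has spectral radius less than one, so the hypotheses of that theorem imply (b).

### 4.2. A and BΩ are positive definite matrices

We now take $\Delta$ positive and $\Delta',\Delta''$ small.

**Theorem 4.3.** *Let $\Delta$ be a positive diagonal matrix, and let $\varphi,\psi>0$ satisfy $\varphi+\psi=\pi/2$. Put*
$$W=\tfrac12(\Delta+R\Delta^{-1}R^T),\qquad X=\operatorname{He}(e^{-i\varphi}S)-W,\qquad Y=\operatorname{He}(e^{-i\psi}Q)-W .$$
*Let $\chi_1,\chi_2$ be the smallest eigenvalues of $X,Y$, and suppose that*
$$\delta:=\min\Big\{\chi_1,\ \chi_2,\ \tfrac12\big(\chi_1+\chi_2-\|\operatorname{He}K\|\big)\Big\}\ge0. \tag{10}$$
*Then $M',M''$ are nonsingular and Method 3.1 converges. Moreover, $\|x^{(k)}-x^*\|=O(r^{2k})$ for every $r\in(0,1]$ with*
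$$\tfrac12(1-r)(\|S\|+\|Q\|)+2\sqrt{1-r}\,\|K\|\le\delta. \tag{11}$$

Condition (10) places no restriction on the skew-symmetric part of $K$. It forces $A$ and $B\Omega$ to be positive definite, since it gives $\operatorname{He}S\succ W\succeq\pm\operatorname{He}R$.

*Proof.* Since $r=1$ satisfies (11), by Theorem 4.1 it suffices to show that (11) implies (C$_r$). Boldface denotes doubling, as in $\mathbf W=\operatorname{diag}(W,W)$.

Put $a=\xi+\eta$ and $b=\xi-\eta$. We have $M'=\frac12(S+Q+K)$ and $M''=\frac12(S+Q-K)$. Taking the sum and the difference of the equations in (2) gives
$$G(\mu)\binom ab=\mathbf R\binom{u+v}{u-v},\qquad G(\mu)=\begin{pmatrix}pS-mQ&-pK\\ -mK&mS-pQ\end{pmatrix}. \tag{12}$$
The matrix $G(\mu)$ is similar to the block matrix in (3). Let $h(p)=p/\sqrt{|p|}$, with $h(0)=0$, and define the continuous function
$$G_0(\mu)=\begin{pmatrix}pS-mQ&-h(p)\sqrt{|m|}\,K\\ -h(m)\sqrt{|p|}\,K&mS-pQ\end{pmatrix}.$$
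For $\mu\ne\pm1$ it is similar to $G(\mu)$ through $\operatorname{diag}(\sqrt{|m|}\,I,\sqrt{|p|}\,I)$. Hence $\det G_0=\det G$ everywhere. By a *phase matrix* we mean $\Theta=\operatorname{diag}(\omega_1I,\omega_2I)$ with $|\omega_1|=|\omega_2|=1$.

*Step 1. For every $|\mu|=1$ there is a phase matrix $\Theta$ with*
$$\operatorname{He}\big(\Theta G_0(\mu)\big)\succ\mathbf W+\delta I. \tag{13}$$

Averaging $X\succeq\delta I$ with its complex conjugate gives $\cos\varphi\,\operatorname{He}S\succeq W+\delta I$. Since $W\succ0$, it follows that $\operatorname{He}S\succ W+\delta I$. Likewise $\operatorname{He}Q\succ W+\delta I$. As $G_0(1)=\operatorname{diag}(S,-Q)$ and $G_0(-1)=\operatorname{diag}(-Q,S)$, this settles $\mu=\pm1$.

By conjugation, it remains to treat $\mu=e^{i\theta}$ with $0<\theta<\pi$. Put $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$, so that $p=ce^{i\theta/2}$ and $m=-ise^{i\theta/2}$. Choose
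$$\Theta=e^{-i\theta/2}\operatorname{diag}(e^{-i\varphi}I,\,-e^{-i\psi}I).$$
Using $ie^{-i\varphi}=e^{i\psi}$ and $ie^{-i\psi}=e^{i\varphi}$, we find
$$\Theta G_0(\mu)=\begin{pmatrix}ce^{-i\varphi}S+se^{i\psi}Q&-\sqrt{sc}\,e^{-i\varphi}K\\ -\sqrt{sc}\,e^{i\varphi}K&ce^{-i\psi}Q+se^{i\varphi}S\end{pmatrix}.$$
The skew-symmetric part of $K$ cancels in the Hermitian part. With $X_\delta=X-\delta I$ and $Y_\delta=Y-\delta I$,
$$\operatorname{He}(\Theta G_0)=(c+s)(\mathbf W+\delta I)+\begin{pmatrix}cX_\delta+s\overline{Y_\delta}&-\sqrt{sc}\,e^{-i\varphi}\operatorname{He}K\\ -\sqrt{sc}\,e^{i\varphi}\operatorname{He}K&cY_\delta+s\overline{X_\delta}\end{pmatrix}.$$
The numbers $t_i=\chi_i-\delta$ are nonnegative, and $t_1+t_2\ge\|\operatorname{He}K\|$. The diagonal blocks of the last matrix are at least $(ct_1+st_2)I$ and $(ct_2+st_1)I$. Since $2sc\le1$,
$$(ct_1+st_2)(ct_2+st_1)=t_1t_2+sc(t_1^2+t_2^2)\ge sc(t_1+t_2)^2\ge sc\,\|\operatorname{He}K\|^2 .$$
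That matrix is therefore positive semidefinite. As $c+s>1$, (13) follows.

*Step 2. For $r\le|\mu|\le1$, the matrix $G_0(\mu)$ is nonsingular, and $G_0(\mu)^{-1}\mathbf R$ has operator norm less than one with respect to $\|\cdot\|_{\boldsymbol\Delta}$.*

We have $|h(p)-h(p')|^2\le3|p-p'|$. Indeed, if $|p|=k_1^2$, $|p'|=k_2^2$ and the angle between $p$ and $p'$ is $2t$, then
$$|h(p)-h(p')|^2=(k_1-k_2)^2+4k_1k_2\sin^2t,\qquad |p-p'|^2=(k_1^2-k_2^2)^2+4k_1^2k_2^2\sin^2t .$$
When $\mu$ is replaced by $\mu/|\mu|$, the numbers $p,m$ stay in the unit disc and move by at most $(1-r)/2$. The coefficients of $K$ in $G_0$ therefore move by at most
$$(\sqrt3+1)\sqrt{(1-r)/2}\le2\sqrt{1-r}.$$
By (11), $\|G_0(\mu)-G_0(\mu/|\mu|)\|\le\delta$. Step 1 now gives a phase matrix with $\operatorname{He}(\Theta G_0(\mu))\succ\mathbf W$. In particular, $G_0(\mu)$ is nonsingular. If $G_0(\mu)y=\mathbf Rf$ and $y\ne0$, then
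$$y^*\mathbf Wy<\operatorname{Re}(y^*\Theta\mathbf Rf)\le\tfrac12\,y^*\mathbf R\boldsymbol\Delta^{-1}\mathbf R^Ty+\tfrac12\,f^*\boldsymbol\Delta f .$$
By the definition of $W$, this says that $\|y\|_{\boldsymbol\Delta}<\|f\|_{\boldsymbol\Delta}$.

*Step 3. The matrices $M',M''$ are nonsingular, and $\rho(T)<r^2$.*

For $0\le t\le1$, keep $W$ fixed and replace $S,Q,K$ by
$$tS+(1-t)\operatorname{He}S,\qquad tQ+(1-t)\operatorname{He}Q,\qquad tK .$$
Then $X$ is replaced by a convex combination of $X$ and $\overline X$, and similarly for $Y$. So (10) persists. By Step 1, the polynomial $\det G(\mu)$ has no zero on the unit circle for any $t$. By the argument principle, its number of zeros in the open unit disc does not depend on $t$.

At $t=0$ the zeros are $\pm(1-\lambda_i)/(1+\lambda_i)$, where $\lambda_1,\dots,\lambda_n>0$ are the eigenvalues of $(\operatorname{He}Q)^{-1}\operatorname{He}S$. Hence at $t=1$ there are also $2n$ zeros in the open disc. The degree is at most $2n$, so the coefficient $\pm\det M'\det M''$ of $\mu^{2n}$ is nonzero and there are no other zeros. By Step 2, all zeros satisfy $|\mu|<r$. Now apply (3).

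*Step 4. Choice of the weights.*

Take $\Delta'=\Delta''=2\varepsilon\Delta$ with $\varepsilon>0$. Then
$$\Phi_\mu(\xi,\eta)=\Big\|\Lambda_\varepsilon\binom ab\Big\|_{\boldsymbol\Delta}^2,\qquad \Lambda_\varepsilon=\operatorname{diag}\big(\sqrt{|m|+\varepsilon}\,I,\ \sqrt{|p|+\varepsilon}\,I\big).$$
Put $G_\varepsilon=\Lambda_\varepsilon G\Lambda_\varepsilon^{-1}$. Since $\Lambda_\varepsilon$ commutes with $\mathbf R$, (12) shows that the inequality in (C$_r$) is equivalent to $\|G_\varepsilon(\mu)^{-1}\mathbf R\|_{\boldsymbol\Delta}<1$.

We have $\big|p/\sqrt{|p|+\varepsilon}-h(p)\big|\le\sqrt\varepsilon$ and $\sqrt{|p|+\varepsilon}-\sqrt{|p|}\le\sqrt\varepsilon$, and the same holds for $m$. Thus $G_\varepsilon\to G_0$ uniformly on $|\mu|=r$. By Step 2 and compactness, the required inequality holds on the whole circle when $\varepsilon$ is small. □

**Corollary 4.4.** *Let $S$ be symmetric and $M''=M'^T$. Suppose that $S\succeq\sigma I$, $Q\succeq\tau I$ and $\|R\|\le\kappa$, where $\sigma,\tau,\kappa>0$. If*
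$$\frac{\kappa^2}{\sigma^2}+\frac{\kappa^2}{\tau^2}\le1, \tag{14}$$
*then Method 3.1 converges. The rate statement of Theorem 4.3 holds with $\delta$ replaced by $\kappa_0-\kappa$, where $\kappa_0=\sigma\tau/\sqrt{\sigma^2+\tau^2}$.*

*Proof.* Condition (14) says that $\kappa\le\kappa_0$. Take $\Delta=\kappa I$, $\cos\varphi=\kappa_0/\sigma$ and $\cos\psi=\kappa_0/\tau$; these angles add up to $\pi/2$. Then $W\preceq\kappa I$, $\operatorname{He}K=0$ and $\chi_1,\chi_2\ge\kappa_0-\kappa$. □

For $R=0$ the iteration is linear and $\kappa$ may be taken arbitrarily small. Corollary 4.4 then reduces to the classical condition that $S$ and $M'+M'^T-S$ be positive definite.

**Corollary 4.5.** *Normalize $D=I$, and put $\tau=2/\alpha-1$. The TMSOR method converges in each of the following cases.*

(i) *$S$ is symmetric, $S\succeq\sigma I$, $\|R\|\le\kappa$ with $0<\kappa<\sigma$, and*
$$0<\alpha\le\alpha_*(\sigma,\kappa):=\frac{2\sqrt{\sigma^2-\kappa^2}}{\sqrt{\sigma^2-\kappa^2}+\sigma\kappa}.$$
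*If $\alpha<\alpha_*$, the error is $O\big((1-c_*/\log_2^2(2n))^{k}\big)$ as $k\to\infty$, where $c_*>0$ depends only on $\sigma,\kappa,\alpha$ and $\|S\|$.*

(ii) *$S$ is symmetric, the matrices $C_A=I-2A$ and $C_B=I-2B\Omega$ satisfy $C_AC_A^T+C_BC_B^T\preceq\varrho^2I$ with $0<\varrho<1$, and*
$$\tau\ge\frac{\varrho\,(4-\varrho^2)}{4\sqrt{2-2\varrho^2}}. \tag{15}$$
*For $\varrho^2\le3/4$ this includes TMGS.*

(iii) *$\operatorname{He}S\succeq\sigma I$, $\|R\|\le\kappa$ with $0<\kappa<\sigma$, and $\tau\ge(\kappa+\|\operatorname{He}(U-L)\|)/\sin\varphi$. Here $\varphi\in(0,\pi/2)$ is any angle small enough that $\sigma\cos\varphi-\|S-\operatorname{He}S\|\sin\varphi\ge\kappa$.*

*Proof.* (i) Here $Q=\tau I$, and $\alpha\le\alpha_*$ is equivalent to (14). Lemma 2.4 gives $\|K\|\le\log_2(2n)\|S\|$. If $\alpha<\alpha_*$, then $\kappa<\kappa_0$, and (11) holds with $1-r=c_*/\log_2^2(2n)$ for small $c_*$.

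(ii) The matrix $C=I-S=\frac12(C_A+C_B)$ is symmetric, and $R=\frac12(C_A-C_B)$. Hence $RR^T+C^2\preceq\frac12\varrho^2I$. Choose
$$\cos^2\varphi=\frac{\varrho^2}{2-\varrho^2},\qquad d=\frac{\cos\varphi}{1+\cos^2\varphi},\qquad \Delta=dI .$$
Then $d\cos\varphi=\varrho^2/2$, so $2dW\preceq(d^2+d\cos\varphi)I-C^2$. It follows that
$$2dX\succeq C^2-2d\cos\varphi\,C+(d\cos\varphi-d^2)I=(C-d\cos\varphi\,I)^2\succeq0 .$$
Also, by (15),
$$W\preceq\tfrac12(d+\cos\varphi)I=\tfrac14(4-\varrho^2)\cos\varphi\,I\preceq\tau\sin\varphi\,I .$$
Thus $Y\succeq0$. Since $\operatorname{He}K=0$, (10) holds. The right side of (15) increases with $\varrho$, and its square equals $507/512<1$ at $\varrho^2=3/4$.

(iii) With $\Delta=\kappa I$ we get $\chi_1\ge0$ and $\chi_2\ge\tau\sin\varphi-\kappa\ge\|\operatorname{He}K\|$. Hence (10) holds. □

Suppose that $A,B$ are symmetric with proportional positive diagonals and $\Omega=D_AD_B^{-1}$. After normalization, $C_A$ and $C_B$ are symmetric and similar to the Jacobi matrices $I-D_A^{-1}A$ and $I-D_B^{-1}B$. Part (ii) then applies with any $\varrho\in(0,1)$ such that $\varrho^2\ge\rho_A^2+\rho_B^2$, as announced in the introduction. We do not claim that the constant $3/4$ is optimal.

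### 4.3. Sharpness

For $0<\kappa<\sigma<1$, let $\mathcal P(\sigma,\kappa)$ be the class of all pairs of symmetric matrices $A,B$, of any order, such that
$$D_A=D_B=\tfrac12I,\qquad A+B\succeq\sigma I,\qquad \|B-A\|\le\kappa .$$
We use $\Omega=D_AD_B^{-1}=I$. In this class $A$ and $B$ are positive definite. The HLCP is uniquely solvable for every $q$, because $\|S^{-1}R\|<1$.

**Theorem 4.6.** *Let $0<\kappa<\sigma<1$ and $0<\alpha<2$.*

(i) *TMSOR converges for every pair in $\mathcal P(\sigma,\kappa)$ if and only if $\alpha\le\alpha_*(\sigma,\kappa)$, that is, if and only if* (14) *holds with $\tau=2/\alpha-1$.*

(ii) *There are a pair in $\mathcal P(\sigma,\kappa)$ and a vector $q$ for which the forward and the backward MSOR methods both have orbits that do not tend to the solution.*

*Proof.* Sufficiency in (i) is Corollary 4.5(i). For the remaining claims we first reduce to a linear problem.

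*Reduction.* Let $S_0\succeq\sigma I$ be symmetric with unit diagonal. Let $R_0$ be any real matrix of the same order with $\|R_0\|\le\kappa$. Put
$$R_1=\frac12\begin{pmatrix}R_0+R_0^T&R_0^T-R_0\\ R_0-R_0^T&-R_0-R_0^T\end{pmatrix},\qquad R=\begin{pmatrix}0&R_1\\ R_1&0\end{pmatrix},\qquad S=I_4\otimes S_0 .$$
The matrix $R_1$ is symmetric. It maps $(y,-y)$ to $(R_0y,R_0y)$ and $(y,y)$ to $(R_0^Ty,-R_0^Ty)$. Hence $\|R\|=\|R_0\|$, and the pair $A=\frac12(S-R)$, $B=\frac12(S+R)$ belongs to $\mathcal P(\sigma,\kappa)$. Choose $q$ so that $x^*=(\mathbf 1,-\mathbf 1,\mathbf 1,-\mathbf 1)$ solves (1).

Suppose that a bounded real sequence satisfies
$$M_jy_{j+1}=(N_j+R_0)y_j, \tag{16}$$
where each $S_0=M_j-N_j$ is the forward or the backward SOR splitting. For small $\varepsilon>0$, the vectors $x_j=x^*+\varepsilon(y_j,y_j,y_j,y_j)$ have the signs of $x^*$. Therefore
$$R(|x_j|-|x^*|)=\varepsilon(R_0y_j,R_0y_j,R_0y_j,R_0y_j).$$
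So $(x_j)$ is an orbit of the modulus-based iteration with the same sequence of sweeps. It suffices to find bounded solutions of (16) for which $y_{2k}\not\to0$.

We shall take $S_0=S_\nu$ and $V=V_\nu$ from Lemma 2.5. From now on $M',M'',N',N'',K,G$ refer to $S_\nu$. Thus $Q=\tau I$ and $K=L_\nu^T-L_\nu$. Put
$$g_1=(1,i,0,0)^T/\sqrt2,\qquad g_2=(0,0,1,i)^T/\sqrt2 .$$
The vectors $g_1,\bar g_1,g_2,\bar g_2$ form an orthonormal basis of $\mathbb C^4$. We can therefore define a real matrix $R_0$ by prescribing $R_0Vg_1$ and $R_0Vg_2$ arbitrarily and letting $R_0$ vanish on the orthogonal complement of the range of $V$. If
$$R_0Vg_l=\lambda_lVg_l+o(1)\qquad(l=1,2;\ \nu\to\infty), \tag{17}$$
then $\|R_0\|\to\max\{|\lambda_1|,|\lambda_2|\}$. As before, we write $\mu=e^{i\theta}$, $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$.

*Necessity in* (i). Suppose that (14) fails. Choose $\sigma_1\in(\sigma,1)$ with $\kappa_1:=\sigma_1\tau/\sqrt{\sigma_1^2+\tau^2}<\kappa$. The numbers
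$$d_1=\frac{\sigma_1^2}{\sigma_1+i\tau},\qquad d_2=\frac{\tau^2}{\tau+i\sigma_1}$$
satisfy $d_1d_2=-i\kappa_1^2$ and $|\sigma_1-d_1|=|\tau-d_2|=\kappa_1$. Fix $\theta\in(0,\pi)$ so small that
$$\lambda_1=e^{i\theta/2}(c\sigma_1+is\tau-d_1),\qquad \lambda_2=-e^{i\theta/2}(c\tau+is\sigma_1-d_2)$$
have modulus less than $\kappa$. Put $t=\kappa_1/\sqrt{sc}$ and $\beta=-d_1/(ct)$, so that $ist/\beta=d_2$. Apply Lemma 2.5 with
$$K_0=t\begin{pmatrix}0&-I_2\\ I_2&0\end{pmatrix},\qquad\text{for which}\quad K_0g_1=tg_2,\quad K_0g_2=-tg_1 .$$

Let $a=Vg_1$ and $b=\beta Vg_2$, and define $R_0$ by
$$\binom{R_0a}{R_0b}=G(\mu)\binom ab=e^{i\theta/2}\binom{(cS_\nu+is\tau I)a-cKb}{isKa-(c\tau I+isS_\nu)b}.$$
Lemma 2.5 gives (17), so $\|R_0\|<\kappa$ for large $\nu$. By the equivalence of (2) and (12), the vectors $\xi=(a+b)/2$ and $\eta=(a-b)/2$ satisfy exactly
$$\mu M'\eta=(N'+R_0)\xi,\qquad \mu M''\xi=(N''+R_0)\eta .$$
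Put $y_j=\operatorname{Re}(\mu^j\xi)$ for even $j$ and $y_j=\operatorname{Re}(\mu^j\eta)$ for odd $j$. This sequence solves (16) with alternating sweeps. Since $\xi^T\xi=0$, we have $\|y_{2k}\|^2=\|\xi\|^2/2>0$ for all $k$.

*Proof of* (ii). Fix $\sigma_1\in(\sigma,1)$ and $\theta\in(0,\pi)$ with $s\tau<\kappa$, and put $t=c\sigma_1/s$. Apply Lemma 2.5 to the real skew-symmetric matrix with $K_0g_1=itg_1$ and $K_0g_2=-itg_2$. Define
$$R_0Vg_1=(\mu M'-N')Vg_1=e^{i\theta/2}(cS_\nu+is\tau I+isK)Vg_1,$$
$$R_0Vg_2=(\mu M''-N'')Vg_2=e^{i\theta/2}(cS_\nu+is\tau I-isK)Vg_2 .$$
Then (17) holds with $\lambda_1=\lambda_2=is\tau e^{i\theta/2}$, so $\|R_0\|<\kappa$ for large $\nu$. The sequences $\operatorname{Re}(\mu^jVg_1)$ and $\operatorname{Re}(\mu^jVg_2)$ have constant norm $1/\sqrt2$. They solve (16) with only forward sweeps and only backward sweeps, respectively. □

For $\alpha\le\alpha_*$, TMSOR converges on the problem in (ii), although neither half-step is a contraction in any norm. Hence Corollary 4.4 cannot be obtained by multiplying the Lipschitz constants of the two half-steps in a common norm, however precisely they are estimated.

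## 5. Examples

Both examples are verified exactly, without numerical computation. In both, $\Omega=I$.

**Example 5.1.** Let $\nu\ge4$ be a power of two, and let $H$ be the Sylvester–Hadamard matrix of order $\nu$ divided by $\sqrt\nu$. It is symmetric and orthogonal, and has both eigenvalues $\pm1$. Take
$$A=\begin{pmatrix}I&-0.6H\\ -0.6H&I\end{pmatrix},\qquad B=\begin{pmatrix}I&-0.6I\\ -0.6I&I\end{pmatrix}.$$
Here $\rho_A^2+\rho_B^2=0.72$, so TMGS converges for every $\nu$ by Corollary 4.5(ii).

Neither condition of Corollary 4.2 holds for TMGS. The $(1,2)$ blocks of $M'^{-1}N'$ and $M'^{-1}R$ are $0.3(H+I)$ and $0.3(H-I)$, each of norm $0.6$. The same matrices are the $(2,1)$ blocks of $M''^{-1}N''$ and $M''^{-1}R$. So the product in (a) is at least $1.44$. The $(2,2)$ block of $P''P'$ is at least $0.36|H|^2$, whence $\rho(P''P')\ge0.36\,\nu>1$. Moreover, $A$ is not an $H$-matrix, because $\rho(0.6|H|)=0.6\sqrt\nu>1$. Thus Theorem 4.1 is strictly stronger than Theorems 4.1 and 4.3 of [8] taken together.

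**Example 5.2.** Let $\rho_A,\rho_B>0$ satisfy $\rho_A^2+\rho_B^2=1$. Define the reflections
$$P_A=\begin{pmatrix}\rho_A&\rho_B\\ \rho_B&-\rho_A\end{pmatrix},\qquad P_B=\begin{pmatrix}-\rho_B&\rho_A\\ \rho_A&\rho_B\end{pmatrix},$$
and put
$$A=\begin{pmatrix}I&-\rho_AP_A\\ -\rho_AP_A&I\end{pmatrix},\qquad B=\begin{pmatrix}I&-\rho_BP_B\\ -\rho_BP_B&I\end{pmatrix}.$$
These matrices are symmetric positive definite, with unit diagonals and Jacobi spectral radii $\rho_A$ and $\rho_B$. The vectors $z=\rho_A(1,0,1,0)^T$ and $w=\rho_B(0,1,0,1)^T$ satisfy $Az+Bw=0$. Hence both $(z,0)$ and $(0,w)$ solve HLCP$(A,B,Az)$. The bound $\varrho<1$ in Corollary 4.5(ii) therefore cannot be relaxed, whatever relaxation parameter is used.

## References

[1] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl., 17 (2010) 917–933.

[2] L.-L. Zhang, Two-step modulus-based matrix splitting iteration method for linear complementarity problems, Numer. Algor., 57 (2011) 83–99.

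[3] X. Fang, S. Fu, Z. Gu, On the convergence of two-step modulus-based matrix splitting iteration method, Open Math., 19 (2021), doi:10.1515/math-2021-0132.

[4] B. Kumar, A. K. S. Sengar, Deepmala, Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review, arXiv:2611.23948 (2026).

[5] F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, Numer. Algor., 83 (2020) 201–219.

[6] H. Zheng, S. Vong, On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices, Appl. Math. Comput., 369 (2020) 124890.

[7] The nonlinear lopsided PSS-like and HSS-like modulus-based matrix splitting iteration methods for horizontal linear complementarity problem, Comput. Appl. Math., 42 (2023), Article 299.

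[8] L. Jia, X. Wang, X.-S. Wang, Two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems, Filomat, 34 (2020) 2171–2184.

[9] H. Zheng, S. Vong, A two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems, Numer. Algor., 86 (2021) 1791–1810.

[10] R. S. Varga, Matrix Iterative Analysis, 2nd edn., Springer, Berlin (2000).

[11] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control, 6 (1968) 89–108.

[12] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control, 42 (1997) 819–830.

[13] R. Boczar, L. Lessard, B. Recht, Exponential convergence bounds using integral quadratic constraints, arXiv:1503.07222 (2015).

[14] J. Zhang, P. Seiler, J. Carrasco, Noncausal FIR Zames–Falb multiplier search for exponential convergence rate, arXiv:1902.09473 (2019).

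[15] S. Kaplan, Abstract boundary value problems for linear parabolic equations, Ann. Scuola Norm. Sup. Pisa, 20 (1966) 395–419.

[16] P. Oswald, On the convergence rate of SOR: a worst case estimate, Computing, 52 (1994) 245–255.

[17] P. Oswald, W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727 (2015).
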